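# The Optimal Order of Reinforcement Learning in the Continuous Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving a deterministic control problem, in continuous time and in dimension $d$, to accuracy $\varepsilon$ in the maximum norm. The finite difference scheme behind convergent *reinforcement learning* (RL) algorithms has order $1/2$, even for analytic data. We show that the best possible order is $\alpha=\min(s,2)$, where $s\ge1$ is the smoothness of the data.

We consider periodic problems with finitely many actions, under the usual condition on the discount for semiconvexity. A randomized algorithm computes the value function and an $\varepsilon$-optimal controller from $\tilde O(\varepsilon^{-d/\alpha})$ observations, in $\tilde O(\varepsilon^{-(d+1)/\alpha})$ operations. The accuracy holds at every state, including those where the value function is not differentiable. Conversely, about $\varepsilon^{-d/s}$ observations are necessary, and for every $s$ the Strong Exponential Time Hypothesis excludes a running time $\varepsilon^{-\beta}$ with $\beta<(d-2)/2$. The exponent of the curse of dimensionality is therefore within $1$ of $d/\min(s,2)$. This is unconditional for $s\le2$.

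**Keywords:** reinforcement learning, optimal control, viscosity solutions, Hamilton-Jacobi-Bellman equation, linear programming, computational complexity

## 1. Introduction

Munos (2000) proved a general convergence theorem for RL in continuous time and space. His algorithms discretize the Hamilton-Jacobi-Bellman (HJB) equation by a monotone scheme, whose convergence follows from the stability of viscosity solutions (Barles & Souganidis, 1991). He concluded by asking for rates of convergence, and for a study of variable resolution, sparse grids and condensed representations in high dimension. Behind these requests lies one question: *how much work does accuracy $\varepsilon$ cost for the best possible method?* For discrete-time problems with Lipschitz transition densities, the answer is due to Chow and Tsitsiklis (1989, 1991).

Value iteration on a grid of step $h$ costs about $h^{-d-1}$ operations. Say that a method has **order** $\alpha$ if, up to logarithms, it reaches a uniform error $h^\alpha$ with this amount of work. Monotone finite difference schemes have order $1/2$ (Crandall & Lions, 1984). Better rates are known where the value function is regular (Dupuis & James, 1998), and in the $L^1$ norm for smooth convex Hamiltonians (Lin & Tadmor, 2001; Basti & Camilli, 2026a). For recent convergence results on non-monotone schemes, see Basti and Camilli (2026b).

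The closest earlier methods are the *max-plus* methods, which represent the value function as a maximum of paraboloids (Fleming & McEneaney, 2000; Akian, Gaubert, & Lakhoua, 2008). One such representation needs about $\varepsilon^{-d/2}$ paraboloids (Gaubert, McEneaney, & Qu, 2011). But a projection is made at every time step, and its errors add up, so the resulting bounds on the work have a larger multiple of $d$ in the exponent. Adaptive refinement helps under convexity assumptions near the optimal trajectories (Akian, Gaubert, & Liu, 2023).

We prove that **order $\min(s,2)$ is attainable** (Theorem 3). For twice differentiable data, the work falls from the $\varepsilon^{-2(d+1)}$ of finite differences to its fourth root. No controllability, strict convexity or regularity of optimal controls is assumed. We also prove that **no higher order is attainable in all dimensions** (Theorem 4). For $s>2$ this rests on the Strong Exponential Time Hypothesis (SETH). It applies to every algorithm, including those based on adaptive grids, sparse grids or neural networks.

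The algorithm combines three ideas.

1. We approximate the inf-convolution of the value function, which has a Lipschitz gradient. This regularization and its effect on viscosity inequalities are classical (Lasry & Lions, 1986; Crandall, Ishii, & Lions, 1992). What matters here is that the transformed problem is again a control problem.
2. We replace value iteration by linear programs built on high-order differences. Linear programming formulations go back to Fleming and Vermes (1989), among others, and are familiar in RL (de Farias & Van Roy, 2003). Mollified supersolutions were used for error bounds by Krylov (2000). Rates for polynomial relaxations are given by Korda, Henrion, and Jones (2017) and Schlosser, Tacchi, and Lazarev (2024).
3. A linear program controls only an average error. We sample paths from its dual solution and use them to certify individual states. This borrows from the superposition principle (Ambrosio, Gigli, & Savaré, 2005) and from control with a guide (Krasovskii & Subbotin, 1988).

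Section 2 sets out the problem. Section 3 introduces the transformation. Section 4 describes a scheme that halves the error (proof in Appendix A). Section 5 derives the RL algorithm (proof in Appendix B). Section 6 gives the lower bounds (proof in Appendix C).

## 2. A formalism for the cost of reinforcement learning

### 2.1. The control problem

The state space is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and functions on it are identified with periodic functions. The set $U$ of actions is finite. The discount factor is $\gamma\in(0,1)$, and $\lambda=\ln(1/\gamma)$.

**Definition 1.** For a measurable control $u(\cdot)$, let $\dot x_t=f(x_t,u_t)$ and $x_0=x$. The *return* and the *value function* are
$$J(x;u)=\int_0^\infty\gamma^t\,r(x_t,u_t)\,dt,\qquad V(x)=\sup_uJ(x;u).$$

We assume that, for all $u\in U$,
$$\|f(\cdot,u)\|_{C^s},\ \|r(\cdot,u)\|_{C^s}\le K,\tag{1}$$
$$(f(x,u)-f(y,u))\cdot(x-y)\le L|x-y|^2,\qquad 0<2L<\lambda.\tag{2}$$
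Here $C^s$ is the Hölder class: $s=1$ means Lipschitz, and $s=2$ means a Lipschitz gradient. Unlike Munos (2000), we have no exit boundary.

*Remark.* Finite-horizon problems satisfy (2) after adding a clock as a state variable. One takes $\lambda$ large and multiplies the reinforcement by $\gamma^{-t}$.

Constants $C,c>0$ depend only on $d,|U|,s,K,L,\gamma$, and $\varepsilon$ is small enough in terms of these. We put
$$\alpha=\min(s,2),\qquad \ell=\lceil\ln(1/\varepsilon)\rceil .$$
The notation $\tilde O$ hides a power of $\ell$. Upper bounds count operations on real numbers, including elementary functions and random draws.

### 2.2. The reinforcement learning approach

The functions $f$ and $r$ are unknown. An *observation* returns their values at a chosen $(x,u)$, with error at most $\varepsilon^2$. A short piece of trajectory provides one, as in Munos (2000, Section 5.2).

We build a smooth model as follows. Let $I$ be the multilinear interpolant of approximate values of a function $\phi$ on a grid of step $h_0$. Let $\chi$ be an even probability density, a tensor product of $C^2$ splines of width $Rh_0$. For fixed $R$, the function $\chi*I$ and its gradient are evaluated in $O(1)$ operations. With $C$ independent of $R$,
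$$\|D^k(\chi*I)-D^k(\chi*\phi)\|_\infty\le C(Rh_0)^{-k}\|I-\phi\|_\infty,\qquad k=0,1,2.\tag{3}$$

Apply this to $f$ and $r$, with $h_0^\alpha$ of order $\varepsilon/\ell^2$. Then $\|I-\phi\|_\infty\le Ch_0^\alpha$. By (3) and the usual estimates for mollifiers:

- the model is within $Ch_0^\alpha$ of the true data;
- its first derivatives are bounded by $C$;
- its second derivatives are bounded by $K_2:=Ch_0^{\alpha-2}\ge1$.

Since $\chi*f$ satisfies (2), a large constant $R$ ensures that the model does too, with a slightly larger $L<\lambda/2$.

**Until Section 5, and in Appendix A, the symbols $f,r,J,V$ refer to this model.**

### 2.3. The HJB equation and semiconvexity

Put $H(x,p,u)=r(x,u)+p\cdot f(x,u)$. A *relaxed* control takes its values among the probabilities on $U$, and expressions that depend on $u$ are then averaged. We use two standard facts (Bardi & Capuzzo-Dolcetta, 1997).

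- Relaxed controls give the same $V$, and an optimal relaxed control exists from every state.
- $V$ is a viscosity supersolution of the HJB equation. That is, if a $C^1$ function $\varphi$ touches $V$ from below at $x$, then $\lambda V(x)\ge H(x,D\varphi(x),u)$ for every $u$.

By (2), the first and second derivatives of $x_t$ with respect to $x$ are bounded by $\exp(Lt)$ and $CK_2t\exp(2Lt)$. Hence $|DJ|\le P$ for a constant $P$, and $|D^2J|\le CK_2$, for every relaxed control. We fix $\theta=c/K_2$ with $c$ small, so that
$$|D^2J(\cdot\,;u)|\le 1/(2\theta).\tag{4}$$
In particular $V$ is $P$-Lipschitz and $V(x)+|x|^2/(4\theta)$ is convex.

## 3. A change of variables for viscosity solutions

### 3.1. Two problems illustrated with a simple example

Let $d=2$, $U=\{-1,1\}$, $f=(1,1)$ and $r=u\sin2\pi(x_1-x_2)$. Then $V=|\sin2\pi(x_1-x_2)|/\lambda$.

1. **The value function has kinks.** Even from exact values on a grid of step $h$, multilinear interpolation makes an error of order $h$.
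2. **Errors accumulate.** In the Markov chain of the upwind scheme, $x_1-x_2$ is a random walk with steps $\pm h$, taken at intervals $h/2$. It has size $\sqrt h$ after unit time. So the computed value on the diagonal is at least $c\sqrt h$, while $V=0$ there.

This section removes the first problem, and Section 4 removes the second.

### 3.2. The inf-convolution and its Hamiltonian

**Definition 2.** Let
$$M(z)=\min_{y\in\mathbb R^d}\Big[V(y)+\frac{|y-z|^2}{2\theta}\Big],\qquad G(z,p,u)=H(z-\theta p,p,u)+\frac{\lambda\theta}2|p|^2,$$
and, with $x=z-\theta p$,
$$F(z,p,u)=D_pG(z,p,u)=f(x,u)+\theta\big(\lambda p-D_xH(x,p,u)\big).$$

For $|p|,|p'|\le P$ we have
$$|F|\le C,\qquad|D_z^2G|\le C/\theta,\qquad|F(z,p,u)-F(z',p',u)|\le C\big(|z-z'|+\theta|p-p'|\big).\tag{5}$$

**Theorem 1 (The transformed problem).**

*(i) $M$ has a $(3/\theta)$-Lipschitz gradient, and $\lambda M(z)\ge G(z,DM(z),u)$ for all $z,u$.*

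*(ii) For $|q|\le P$ and every $p\in\mathbb R^d$,*
$$G(z,p,u)\ge G(z,q,u)+F(z,q,u)\cdot(p-q)+c\theta|p-q|^2.\tag{6}$$

*(iii) Let $x_t$ be a trajectory with control $u_t$, let $p_t$ be any locally Lipschitz curve, and put $z_t=x_t+\theta p_t$. Then*
$$\int_0^T\gamma^t\big[G(z_t,p_t,u_t)-p_t\cdot\dot z_t\big]dt=\int_0^T\gamma^tr(x_t,u_t)\,dt+\frac\theta2\big(|p_0|^2-\gamma^T|p_T|^2\big).\tag{7}$$

*(iv) Along an optimal relaxed trajectory, let $p_t=DJ(x_t;u_{t+\cdot})$ and $z_t=x_t+\theta p_t$. Then*
$$DM(z_t)=p_t,\qquad\dot z_t=F(z_t,p_t,u_t),\qquad\int_0^\infty\gamma^tD_xH(x_t,p_t,u_t)\,dt=p_0.\tag{8}$$

**Proof:** (i) The function minimized in Definition 2 is strongly convex with modulus $1/(2\theta)$. Its minimizer $x(z)$ is therefore unique and $2$-Lipschitz, and $p:=DM(z)=(z-x(z))/\theta$. The paraboloid $y\mapsto M(z)-|y-z|^2/(2\theta)$ touches $V$ from below at $x(z)$, with gradient $p$. Thus $\lambda V(x(z))\ge H(x(z),p,u)$. Add $\lambda\theta|p|^2/2$ to both sides.

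(ii) With $x=z-\theta q$ and $v=p-q$,
$$G(z,p,u)=H(x-\theta v,q,u)+v\cdot f(x-\theta v,u)+\tfrac12\lambda\theta|q+v|^2.$$
Apply Taylor's formula to the first term and (2) to the second. The remainder after the linear part is at least $(\lambda/2-L-CK_2\theta)\,\theta|v|^2$. This gives (6) when the constant in the definition of $\theta$ is small.

(iii) The bracket equals $r(x_t,u_t)+\frac12\lambda\theta|p_t|^2-\theta p_t\cdot\dot p_t$.

(iv) Every tail of the control is optimal. So (4) gives
$$V(y)\ge V(x_t)+p_t\cdot(y-x_t)-|y-x_t|^2/(4\theta).$$
Hence $x(z_t)=x_t$ and $DM(z_t)=p_t$. The other two identities follow from the adjoint equation $\dot p_t=\lambda p_t-D_xH(x_t,p_t,u_t)$ and from $|p_t|\le P$. □

## 4. A numerical scheme that halves the error

### 4.1. The input

Fix an error level $e$ with $\varepsilon/2\le e\le C$, and put
$$\Delta=\sqrt{\theta e},\qquad h=1/\lceil\ell^4/\Delta\rceil,\qquad\delta=\ell^2h,\qquad\zeta=e/\ell.$$
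We shall often use that $(\ell\delta)^2/\theta\le\zeta/\ell$.

The input is a periodic function $\psi$, evaluated with its gradient in $O(1)$ operations, such that for a constant $C_0$
$$M-C_0e\le\psi\le M-e,\qquad\theta|D\psi-DM|\le C_0\Delta,\qquad\theta|D^2\psi|\le C_0.\tag{9}$$

A quantity is *negligible* if it is $O(\varepsilon^k)$ for every $k$. We write $\simeq$ for equality up to a negligible term. All factors that multiply such terms below are bounded by a fixed power of $1/\varepsilon$.

### 4.2. Approximation with high-order differences

Let $\Sigma$ be the grid of step $h$ on $\mathbb T^d$. Take the Gaussian density of standard deviation $\ell h$, and multiply it by a fixed smooth radial cutoff, scaled to equal $1$ for $|z|\le\delta/2$ and $0$ for $|z|\ge\delta$. Normalize the result to get a probability density $\rho$. For a grid function $w$, put
$$\widetilde w(z)=\sum_{\xi\in\Sigma}w(\xi)\rho(z-\xi),\qquad Sw=h^d\,\widetilde w.$$

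Let $D^h$ be the centered difference gradient of order $2\ell$. With $\mathbf e_i$ the coordinate vectors,
$$D_i^h\phi(z)=\frac1h\sum_{0<|j|\le\ell}\frac{(-1)^{j+1}(\ell!)^2}{j\,(\ell-j)!\,(\ell+j)!}\,\phi(z+jh\mathbf e_i).$$
It is antisymmetric and commutes with $S$ and with convolutions. The coefficients in the sum have modulus at most $1$.

### 4.3. The linear programs

A *move* is a triple $a=(u,q,b)$ with $u\in U$, $q\in(h/\theta)\mathbb Z^d$, $|q|\le P$ and $b\in h\mathbb Z^d$. It stands for motion of $z$ at the constant velocity $b$. Define
$$r_a(z)=G(z,q,u)-q\cdot b-\zeta,\qquad A_a=\lambda-b\cdot D,\qquad A_a^h=\lambda-b\cdot D^h,$$
$$\operatorname{dev}_a(z)=\max\big\{\theta|q-D\psi(z)|-C_0\Delta,\ \ |b-F(z,q,u)|\big\}.$$

By (5) and (9), $\operatorname{dev}_a$ is Lipschitz with some constant $C_1\ge1$. Put $\eta_j=3C_1(\ell+j)\delta$. For $j\le\ell$, let $I_j$ be the set of pairs $(\xi,a)$ with $\xi\in\Sigma$ and $\operatorname{dev}_a(\xi)\le\eta_j$. It contains $\tilde O(1)$ moves for each $\xi$, all with $|b|\le C$.

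Let $\kappa$ be the probability on the grid points of norm at most $2\delta$ that is proportional to the Gaussian density of variance $2\ell^2h^2$. Given a nonempty set $B\subset\Sigma$, let $\nu_0$ be uniform on $B$, and let $\nu_{j+1}=\kappa*\nu_j$. Put $k_j=(C_0+2)(\ell+1-j)$.

For $j=0,\dots,\ell$, consider the game
$$\min_{\psi\le w\le\psi+k_je}\ \max_\mu\ \ \langle\nu_j,w\rangle+\frac1\lambda\sum_{(\xi,a)\in I_j}\mu(\xi,a)\big[r_a(\xi)-A_a^hw(\xi)\big].\tag{10}$$
Here $w$ is a grid function, and $\mu\ge0$ has total mass at most $1$. We compute a pair $(w_j,\mu_j)$ with duality gap at most $\zeta$.

Let $W_j=w_j+c_j$, where $c_j\ge0$ is the least constant such that $A_a^hW_j\ge r_a$ on $I_j$. Then $v_j=\langle\nu_j,W_j\rangle$ is the inner maximum in (10) at $w_j$.

Choose $j<\ell$ that minimizes $v_{j+1}-v_j$, and set
$$\Phi=SW_{j+1}+\zeta,\qquad\mu=\mu_j,\qquad g=\nu_j-\frac1\lambda\sum_a(A_a^h)^{\mathsf T}\mu(\cdot,a).$$

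### 4.4. Sampling paths from the dual solution

Let $\Lambda=C/h$, with $C\ge|b|$ for all moves in $I_\ell$. With $A_a^*=\lambda+b\cdot D$, put
$$m_a=\lambda^{-1}\widetilde{\mu(\cdot,a)},\qquad n_a=(\Lambda+A_a^*)m_a,\qquad n_0=\widetilde{g^+},\qquad N=n_0+\sum_an_a^+.$$

A *path issued from* $\xi\in B$ is drawn as follows.

1. Its origin $z_0$ is $\xi$, plus $j$ independent steps of law $\kappa$, plus one of law $\rho$.
2. At the current point $z$, it selects the move $a$ with probability $n_a^+(z)/N(z)$. With the remaining probability, or if $N(z)=0$, it stops.
3. It travels at the velocity $b$ of this move for an exponential time of rate $\Lambda$, and returns to step 2.

We force a stop if a segment reaches length $\delta$, or after $\lceil\Lambda\ell^2\rceil$ segments. If the path stops at time $T$, its *payoff* is
$$\Pi=\int_0^T\gamma^tr_{a_t}(z_t)\,dt+\gamma^T\psi(z_T).$$
Replacing $r_a$ on each segment by its first-order Taylor polynomial changes $\Pi$ by at most $C\delta^2/\theta$. We can therefore compute a number $\pi\in[\Pi-\zeta,\Pi]$. The path is *accepted* if $\pi\ge\Phi(z_0)-e/4$.

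### 4.5. Convergence of the scheme

Start from $B=\Sigma$. A *round* solves the games (10), issues one path from each $\xi\in B$, and removes $\xi$ from $B$ if its path is accepted. In that case we store the origin $z_\xi$, the number $\pi_\xi$, the duration $T_\xi$ and the actions $u_\xi(t)$ of the path. Rounds are repeated until $B$ is empty. The output is
$$V'(x)=\max_{\xi\in\Sigma}\Big[\pi_\xi-\frac{\operatorname{dist}(x,z_\xi)^2}{2\theta}\Big].\tag{11}$$

**Theorem 2 (Convergence of the scheme).** *Assume (9). The scheme ends after $\tilde O(\Delta^{-d-1})$ operations in expectation, and its output always satisfies*
$$V-e/2\le V'\le V.$$
*Moreover, for all $x$ and $\xi$, the trajectory from $x$ under the control $u_\xi$ satisfies*
$$\int_0^{T_\xi}\gamma^tr(x_t,u_\xi(t))\,dt+\gamma^{T_\xi}\big(V(x_{T_\xi})-e\big)\ \ge\ \pi_\xi-\frac{\operatorname{dist}(x,z_\xi)^2}{2\theta}.\tag{12}$$

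*Outline of the proof.* Every path yields a paraboloid that lies below $V$. The function $\Phi$ is a classical supersolution along the curves (8) and their small translates, so the accepted paraboloids are high enough. Finally, $\Phi(z_0)-\Pi$ is nonnegative, and by duality its mean is $O(\zeta)$. Most paths are therefore accepted. The details are in Appendix A.

## 5. Designing an RL algorithm of optimal order

The algorithm learns the model of Section 2.2 and then applies the scheme repeatedly. The output of each step supplies the function $\psi$ for the next, on a finer grid. We return to the notation $V$ for the true value function.

**Theorem 3 (Complexity of the RL algorithm).** *Assume (1) and (2), and let $\alpha=\min(s,2)$. There is a randomized algorithm that uses*
$$\tilde O(\varepsilon^{-d/\alpha})\ \text{observations}\qquad\text{and}\qquad\tilde O(\varepsilon^{-(d+1)/\alpha})\ \text{operations in expectation},$$
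*and always returns:*

- *a function $\hat V$, evaluated at any state in $\tilde O(1)$ operations, with $\|\hat V-V\|_\infty\le\varepsilon$;*
- *a controller whose return from every state $x$ is at least $V(x)-\varepsilon$.*

*The controller reads the state $O(\ell)$ times and uses $\tilde O(\varepsilon^{-d/\alpha})$ operations each time.*

The proof is in Appendix B.

## 6. Lower bounds for all algorithms

We use SETH in its randomized form. It states that for every $\eta>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $n$ variables in time $O(2^{(1-\eta)n})$.

**Theorem 4 (Optimality of the order).** *Fix $s\ge1$, $K>0$, $\gamma$ and $L$ as in (2), and let $|U|=2$.*

*(a) An algorithm that approximates $V$ uniformly within $\varepsilon$, with probability at least $2/3$, needs at least $c\varepsilon^{-d/s}$ observations in expectation on some instance.*

*(b) Assume SETH, and let $d\ge3$ and $\beta<(d-2)/2$. No randomized algorithm, in the usual bit model, approximates $V$ within $\varepsilon$ at one given state, with probability at least $2/3$, in time $O(\varepsilon^{-\beta})$.*

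*Outline of the proof.* Part (a) is the standard hidden-bump argument. In part (b), the controller chooses a subset of $n$ given vectors, and pays the squared distance from their sum to a target. Smoothness costs only a power of $n$, while accuracy $\varepsilon$ locates the sum to about $\sqrt\varepsilon$ in each of $d-2$ coordinates. See Appendix C.

*Remark.* For $s>2$, piecewise polynomial interpolation shows that $O(\varepsilon^{-d/s})$ observations determine $V$ within $\varepsilon$. The obstacle in (b) is thus purely computational. For example, it excludes any method of order $3$ when $d\ge9$.

## 7. Conclusion and future work

For the problems considered here, the work needed for accuracy $\varepsilon$ is $\varepsilon^{-d/\min(s,2)+O(1)}$, assuming SETH when $s>2$. Neither the kinks of the viscosity solution nor the continuous time variable prevents second-order accuracy. Smoothness beyond two derivatives saves observations, but does not lower the coefficient of $d$ in the exponent of the work.

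These are asymptotic results. The hidden factors are of size $\ell^{O(d)}$, and rounding errors have not been analyzed, so a practical version remains to be designed. The additive gap between the upper and lower exponents is open. So are exit boundaries and the case $\lambda\le2L$, where semiconvexity can fail.

## Appendix A: Proof of Theorem 2

### A.1. Properties of the kernel

**Lemma 1.** *Uniformly in space,*
$$D^h\rho\simeq D\rho,\qquad(|D\rho|-\rho/h)^+\simeq0,\qquad\kappa\simeq h^d(\rho*\rho).$$
*If $\phi$ is one of $M$, $\psi$, $r_a$, then $|\rho*\phi-\phi|+|S\phi-\phi|\le C\delta^2/\theta$.*

**Proof:** Let $\Gamma$ be the uncut Gaussian. For $|z|\ge\delta/2$, it and its gradient carry a factor at most $\exp(-\ell^2/8)$. So $\rho\simeq\Gamma$ in $C^1$. This gives the third claim. It also gives the second, since $|D\Gamma|=|z|\Gamma/(\ell h)^2\le\Gamma/h$ for $|z|\le\delta$.

The operator $D_i^h$ differentiates the Lagrange interpolant on $2\ell+1$ nodes. Its error on $\Gamma$ is therefore at most $h^{2\ell}\|\partial_i^{2\ell+1}\Gamma\|_\infty$. Fourier inversion gives $\|\partial_i^n\Gamma\|_\infty\le n^{n/2}(\ell h)^{-n-d}$. The error is thus at most $C(3/\ell)^\ell h^{-d-1}$, which is negligible.

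Poisson summation for $\Gamma$ gives
$$h^d\sum_\xi\rho(z-\xi)\simeq1,\qquad h^d\sum_\xi(z-\xi)\rho(z-\xi)\simeq0.$$
The corresponding integrals are exactly $1$ and $0$. Since $D\phi$ is $(C/\theta)$-Lipschitz, Taylor's formula gives the last claim. □

### A.2. Every path gives a lower bound

By (6), for every $p\in\mathbb R^d$,
$$r_a(z)+p\cdot b\le G(z,p,u)+|b-F(z,q,u)|\,|p-q|-c\theta|p-q|^2-\zeta.$$
If $\operatorname{dev}_a(z)\le\eta_{\ell+1}$, the two middle terms sum to at most $C(\ell\delta)^2/\theta\le\zeta$. Hence
$$\operatorname{dev}_a(z)\le\eta_{\ell+1}\quad\Longrightarrow\quad r_a(z)+p\cdot b\le G(z,p,u)\ \text{ for all }p.\tag{13}$$

A path selects $a$ only within distance $\delta$ of a point $\xi'$ with $(\xi',a)\in I_j$. It then travels at most $\delta$. So along every path
$$\operatorname{dev}_{a_t}(z_t)\le\eta_j+2C_1\delta.\tag{14}$$

Lift the path to $\mathbb R^d$, and take the lift of $x$ nearest to $z_0$. Let $x_t$ be the trajectory from $x$ under the actions of the path, and put $p_t=(z_t-x_t)/\theta$. By (13) and (7),
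$$\int_0^T\gamma^tr_{a_t}(z_t)\,dt\le\int_0^T\gamma^tr(x_t,u_t)\,dt+\frac\theta2\big(|p_0|^2-\gamma^T|p_T|^2\big).$$
Also $\psi(z_T)\le M(z_T)-e\le V(x_T)+\theta|p_T|^2/2-e$. Together with $\pi\le\Pi$, these inequalities give (12). By the dynamic programming principle, the left side of (12) is at most $V(x)$. Thus $V'\le V$.

### A.3. Properties of the games

**Lemma 2.** *For the chosen index $j$, we have $v_{j+1}-v_j\le C\zeta$, and*
$$\Phi\ge\psi,\qquad\rho*\Phi\le\psi+(k_j-\tfrac12)e,\tag{15}$$
$$A_a\Phi(z)\ge r_a(z)\quad\text{whenever }\operatorname{dev}_a(z)\le\eta_j+2C_1\delta.\tag{16}$$

**Proof:** By Theorem 1(i) and (13), $A_aM\ge r_a$ wherever $\operatorname{dev}_a\le\eta_{\ell+1}$. Put $w^*=\rho*M+\zeta$. On $I_\ell$, Lemma 1 gives
$$A_a^hw^*\simeq\rho*A_aM+\lambda\zeta\ge r_a-C\delta^2/\theta+\lambda\zeta.$$
So $A_a^hw^*\ge r_a$ on every $I_i$. Also $M\le w^*\le M+2\zeta$, so $w^*$ lies in every box of (10). The bound on the duality gap now yields, for $0\le i\le\ell$,
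$$\langle\nu_i,\psi\rangle+c_i\le v_i\le\langle\nu_i,w^*\rangle+\zeta.\tag{17}$$

The kernel $\kappa^{*\ell}$ is even and has radius at most $2\ell\delta$. Hence $\langle\nu_\ell-\nu_0,M\rangle\le C(\ell\delta)^2/\theta\le\zeta$. With (9) and (17), this gives $v_\ell-v_0\le Ce$. The smallest of the $\ell$ increments is therefore at most $C\zeta$.

By (17), $c_{j+1}\le(C_0+1)e$. Thus $\psi\le W_{j+1}\le\psi+(k_j-1)e$, and Lemma 1 gives (15).

If $\operatorname{dev}_a(z)\le\eta_j+2C_1\delta$, then $(\xi,a)\in I_{j+1}$ for all $\xi$ within $\delta$ of $z$. Therefore
$$A_a\Phi(z)\simeq S(A_a^hW_{j+1})(z)+\lambda\zeta\ge Sr_a(z)+\lambda\zeta\ge r_a(z)+\lambda\zeta/2.$$
This proves (16). □

### A.4. Accepted paths are good enough

Fix $x$, and let $x_t,p_t,z_t$ be the curves of Theorem 1(iv). Let $\xi$ be a grid point nearest to $x+\theta p_0$. The origin of its accepted path is $z_\xi=x+\theta p_0+\omega$, with $|\omega|\le2\ell\delta$. Let $\Phi$ be the function of the round in which this path was accepted.

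Fix $t$ and $u\in U$. Round each coordinate of $p_t$ toward zero to get $q\in(h/\theta)\mathbb Z^d$. Write $\bar b=F(z_t,p_t,u)$ as a convex combination of the corners $b$ of its cell in $h\mathbb Z^d$. For the corresponding moves $a=(u,q,b)$, (5), (8) and (9) give $\operatorname{dev}_a(z_t)\le Ch$. Hence $\operatorname{dev}_a(z_t+\omega)\le\eta_0$.

Averaging (16) over these corners, we obtain
$$\begin{aligned}(\lambda\Phi-\bar b\cdot D\Phi)(z_t+\omega)&\ge G(z_t+\omega,q,u)-q\cdot\bar b-\zeta\\&\ge G(z_t+\omega,p_t,u)-p_t\cdot\bar b-2\zeta\\&\ge G(z_t,p_t,u)-p_t\cdot\bar b+\omega\cdot D_xH(x_t,p_t,u)-3\zeta.\end{aligned}$$
The second line uses (6) with base point $p_t$, and loses at most $C|\omega|h/\theta$ by (5). The third is Taylor's formula, and loses at most $C|\omega|^2/\theta$.

Now average over $u$ with the relaxed control, so that $\bar b$ becomes $\dot z_t$. Multiply by $\gamma^t$ and integrate. By (7) and (8),
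$$\Phi(z_\xi)\ge V(x)+\frac\theta2|p_0|^2+\omega\cdot p_0-C\zeta\ge V(x)+\frac{|z_\xi-x|^2}{2\theta}-C\zeta.$$
Since $\pi_\xi\ge\Phi(z_\xi)-e/4$, we conclude that $V'(x)\ge V(x)-e/2$.

### A.5. Most paths are accepted

**Lemma 3.** *For a path issued from a uniform point of $B$, we have $\Phi(z_0)-\Pi\ge0$ and $\mathbb E[\Phi(z_0)-\Pi]\le C\zeta$.*

**Proof:** Differentiating $\gamma^t\Phi(z_t)$ gives
$$\Phi(z_0)-\Pi=\int_0^T\gamma^t(A_{a_t}\Phi-r_{a_t})(z_t)\,dt+\gamma^T(\Phi-\psi)(z_T).\tag{18}$$
Both terms are nonnegative by (14)–(16).

*Step 1: the law of the path.* The origin has density $\widetilde{\nu_j}$. By Lemma 1 and the choice of $\Lambda$,
$$\sum_an_a^-\simeq0,\qquad\sum_aA_a^*m_a\simeq\widetilde{\nu_j}-\widetilde g.\tag{19}$$

Ignore forced stops for the moment. Suppose that the move $a$ is selected with discounted density $n$. The resulting segments have discounted occupation density
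$$R_an(z)=\int_0^\infty\exp(-(\Lambda+\lambda)t)\,n(z-tb)\,dt,$$
and their endpoints have discounted density $\Lambda R_an$. The positive operator $R_a$ inverts $\Lambda+A_a^*$, so $R_an_a=m_a$.

Let $Q\phi=\Lambda\sum_aR_a(\phi\,n_a^+/N)$, with $0/0=0$. This operator maps the discounted density of one decision point to that of the next. It is positive, and its $L^1$ norm is at most $\Lambda/(\Lambda+\lambda)$. By (19),
$$\widetilde{\nu_j}+QN\simeq\widetilde{\nu_j}+\Lambda\sum_am_a\simeq\sum_an_a+\widetilde g\le N.$$
So $\widetilde{\nu_j}+QN\le N+E$, with $E\ge0$ negligible. Iterating gives
$$\sum_{k\ge0}Q^k\widetilde{\nu_j}\le N+\sum_{k\ge0}Q^kE,$$
and the last sum has negligible mass.

Thus, up to measures of negligible total mass, the discounted occupation density of the move $a$ is at most $m_a$, and the discounted density of stops is at most $n_0$.

Forced stops only shorten the paths, and their own discounted probability is negligible. Indeed, a segment reaches length $\delta$ with probability at most $\exp(-\ell^2)$, and $(\Lambda/(\Lambda+\lambda))^{\Lambda\ell^2}\le\exp(-c\ell^2)$.

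*Step 2: duality.* We have $\Phi\ge\psi$, and $A_a\Phi\ge r_a$ on the support of $m_a$. So Step 1 bounds the mean of (18), up to a negligible term, by
$$X=\sum_a\int m_a(A_a\Phi-r_a)+\int n_0(\Phi-\psi).$$
By Lemma 1, $\int\Phi\,\widetilde{\nu_j}\simeq v_{j+1}+\zeta$. Integrating by parts and using (19) gives
$$X\simeq v_{j+1}+\zeta+\langle g^-,\rho*\Phi\rangle-\langle g^+,\rho*\psi\rangle-\frac1\lambda\sum\mu(\xi,a)\,(\rho*r_a)(\xi).$$

The minimum over $w$ in (10), at $\mu=\mu_j$, is at least $v_j-\zeta$. This reads
$$\frac1\lambda\sum\mu(\xi,a)\,r_a(\xi)+\langle g^+,\psi\rangle-\langle g^-,\psi+k_je\rangle\ge v_j-\zeta.$$
Combining these two relations with (15) and Lemma 1, we get
$$X\le v_{j+1}-v_j+C\zeta-\frac e2\|g^-\|_1+\zeta\|g^+\|_1.$$
Finally $\sum_\xi g(\xi)=1-\|\mu\|_1\le1$, so $\|g^+\|_1\le1+\|g^-\|_1$. Since $\zeta\le e/2$, Lemma 2 gives $X\le C\zeta$. □

By Markov's inequality, a round multiplies the expected size of $B$ by at most $C/\ell\le1/2$. The expected number of rounds is therefore $O(\ell)$.

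### A.6. The cost of a round

We use Theorem 1 of Jambulapati and Tian (2023), which refines Sherman (2017):

> For $A\in\mathbb R^{n\times m}$, consider $\min_x\max_y\,(x^{\mathsf T}Ay-b^{\mathsf T}y+c^{\mathsf T}x)$, with $x\in[-1,1]^n$ and $y$ a probability vector. A pair with duality gap at most $\zeta$ can be computed in time $O(\operatorname{nnz}(A)\,\|A\|\log(m)/\zeta)$. Here $\operatorname{nnz}(A)$ is the number of nonzero entries, and $\|A\|$ is the largest $\ell_1$ norm of a column.

The game (10) has this form, after rescaling the box and adding a zero column. It has $\operatorname{nnz}(A)=\tilde O(h^{-d})$ and $\|A\|=\tilde O(e/h)$. Since $\zeta=e/\ell$, it is solved in $\tilde O(h^{-d-1})$ operations.

Each path has $\tilde O(1/h)$ segments. Each segment costs $\tilde O(1)$, because only $\tilde O(1)$ pairs $(\xi,a)$ contribute near any point. A round therefore costs $\tilde O(h^{-d-1})=\tilde O(\Delta^{-d-1})$. This proves Theorem 2. □

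## Appendix B: Proof of Theorem 3

In B.1 and B.2, $V$ is the value function of the model.

### B.1. From one step to the next

**Lemma 4.** *After $\tilde O(\Delta^{-d-1})$ operations, the function (11) and its inf-convolution $M'(z)=\min_y[V'(y)+|y-z|^2/(2\theta)]$ can be evaluated at any point, within $Ce/\ell$, in $\tilde O(1)$ operations.*

**Proof:** We use the directional width structure of Arya, da Fonseca, and Mount (2017):

> Fix a dimension $D$ and $\sigma>0$. A set of $n$ points of $\mathbb R^D$ can be preprocessed in time $O(n\log(1/\eta)+\eta^{-(D-1)/2-\sigma})$, so that its width in any direction is returned with relative error $\eta$ in time polylogarithmic in $1/\eta$.

For $y\in[0,1]^d$, the number $\theta V'(y)+|y|^2/2$ is the largest scalar product of $(y,1)$ with the points $(z,\theta\pi_\xi-|z|^2/2)$. Here $z$ ranges over the lifts of $z_\xi$ in $[-1,2]^d$. These points lie in a bounded set. Add a point $(0,-C)$ that has the smallest scalar product for all such $y$. The width then determines the largest one.

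Take $D=d+1$, $\sigma=1/4$ and $\eta=\theta e/\ell^{d+1}$. This evaluates $V'$ within $Ce/\ell^{d+1}$, at the stated cost.

The function minimized in $M'(z)$ is a maximum of affine functions of $y$, hence convex. By periodicity it has a minimizer in $z+[-1,1]^d$, where it is $(C/\theta)$-Lipschitz.

Consider a convex function of one variable, evaluated with error $\tau$. Evaluate it at the two trisection points of its interval, and discard the outer third on the side of the larger estimate. By convexity, the minimum over the interval rises by at most $2\tau$. Thus $O(\ell)$ such steps find the minimum within $C\ell\tau$. Partial minimization preserves convexity, so this search can be nested over the $d$ coordinates. It gives $M'(z)$ within $Ce/\ell$. □

Since $|M'-M|\le e/2$, we can tabulate $M$ within $e$ on a grid of step comparable to $\Delta$. Apply (3) with $\phi=M$ and $R=1$. As $DM$ is $(3/\theta)$-Lipschitz, the result differs from $M$ by at most $Ce$, its gradient differs from $DM$ by at most $C\Delta/\theta$, and its Hessian is at most $C/\theta$.

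Subtracting a constant multiple of $e$ gives a function $\psi$ that satisfies (9) at the level $e/2$. The constant $C_0$ obtained in this way does not depend on the one used at the previous step.

### B.2. The iteration

Let $\bar r$ be a constant that bounds the true and the model reinforcements. Put $e_0=2\bar r/\lambda$ and $e_n=2^{-n}e_0$. Since $|M|\le e_0/2$, the construction above, applied to the zero table, gives a first $\psi$.

Theorem 2 and Lemma 4 then produce functions $V_n$ with $V-e_n\le V_n\le V$. We stop at the first $n$ with $e_n\le\varepsilon/2$, so that $n=O(\ell)$.

At every step $\Delta^2\ge\theta\varepsilon/2\ge ch_0^2$. The total cost is therefore $\tilde O(h_0^{-d-1})=\tilde O(\varepsilon^{-(d+1)/\alpha})$, and the model uses $O(h_0^{-d})$ observations. Let $\hat V$ be the evaluation of $V_n$ given by Lemma 4.

The controller runs through the stages $i=n,n-1,\dots,1$. At stage $i$ it reads the state $x$, finds a paraboloid that attains $V_i(x)$ by scanning the list, and plays $u_\xi$ for the time $T_\xi$. After the last stage it acts arbitrarily. By (12), stage $i$ satisfies, on the model,
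$$\int_0^{T_\xi}\gamma^tr\,dt+\gamma^{T_\xi}\big(V(x_{T_\xi})-e_{i-1}\big)\ge V(x)-e_i.\tag{20}$$
Every control is $e_0$-optimal. By induction on $i$, the controller is $e_n$-optimal for the model.

### B.3. Return to the true system

Under the same control, true and model trajectories with the same origin differ by at most $Ch_0^\alpha t\exp(Lt)$. So the two value functions differ by at most $Ch_0^\alpha$. Since the value function of the model is $P$-Lipschitz, (20) also holds along true trajectories, up to $Ch_0^\alpha$.

Over all stages, the additional loss is at most $C\ell h_0^\alpha\le C\varepsilon/\ell$. Both errors in Theorem 3 are thus at most $\varepsilon/2+C\varepsilon/\ell\le\varepsilon$. □

## Appendix C: Proof of Theorem 4

### C.1. The number of observations

Take $f=0$ and $r$ independent of $u$, so that $V=r/\lambda$. There are $n\ge c\varepsilon^{-d/s}$ bumps of height $3\lambda\varepsilon$, with disjoint supports, that satisfy (1).

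Suppose that on $r=0$ the algorithm makes fewer than $n/4$ observations in expectation. Then it visits the support of some bump with probability less than $1/4$. Its output laws for $r=0$ and for this bump are at total variation distance less than $1/4$. No output is correct for both, so it cannot succeed with probability $2/3$ on both. This proves (a).

### C.2. From Subset Sum to vectors

We use the following result of Abboud, Bringmann, Hermelin, and Shabtay (2019):

> Under SETH, for every $\eta>0$ there is $\eta'>0$ such that Subset Sum, with $n$ positive integers and target $T$, cannot be solved in time $O(T^{1-\eta}2^{\eta'n})$.

Their proof is a reduction from $k$-SAT, so it applies equally to randomized algorithms.

Let $k=d-2$ and $Y=\lceil(T+1)^{1/k}\rceil$. We may assume that all the integers are at most $T$. Write them in base $Y$, as vectors $m_1,\dots,m_n\in\{0,\dots,Y-1\}^k$.

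A subset has sum $T$ exactly when its vector sum is some $m\in\{0,\dots,n(Y-1)\}^k$ whose value in base $Y$ is $T$. Each coordinate of such an $m$ is determined modulo $Y$ by the preceding ones. There are thus at most $n^k$ candidates, and we test each of them.

### C.3. The control problem

We may take $s$ to be an integer. The state is $(\tau,y,x)\in\mathbb T\times\mathbb T\times\mathbb T^k$, and $U=\{-1,1\}$.

The clock obeys $\dot\tau=c\phi(\tau)$, where $\phi\ge0$ is a fixed spline of class $C^s$, equal to $1$ on $[0,1/2]$ and vanishing at $3/4$. Divide $[0,1/2]$ into $2n+1$ equal intervals. On the $i$th, place a nonnegative spline bump $\chi_i$ with integral $1$ and $C^s$ norm at most $Cn^{s+1}$. With $A=c'n^{-s-2}$, define
$$\dot y=cAu\sum_{i=1}^n\chi_{2i-1}(\tau),\qquad\dot x=cAy\sum_{i=1}^n\chi_{2i}(\tau)\,\frac{m_i}Y,$$
$$r=-cA\,\gamma^{-\tau/c}\Big[y^2(y-A)^2\sum_{i=1}^n\chi_{2i}(\tau)+|x|^2\chi_{2n+1}(\tau)\Big].$$

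Multiply these three expressions by a fixed cutoff in $(y,x)$, equal to $1$ near the origin, to make them periodic. Choosing first $c$ and then $c'$ small ensures (1) and (2). An observation is computable in time polynomial in $n$, $\log T$ and $\log(1/\varepsilon)$.

Start from $(0,0,-A^2m/Y)$. The clock crosses $[0,1/2]$ exactly once, and the trajectory stays where the cutoff equals $1$. On the interval of index $2i$, the coordinate $y$ has a constant value $A\sigma_i$. The return is
$$J=-A^5\Big[\sum_i\sigma_i^2(1-\sigma_i)^2+\frac1{Y^2}\Big|\sum_i\sigma_im_i-m\Big|^2\Big].$$

Every sequence $\sigma\in\{0,1\}^n$ is attainable, with at most one switch in each odd interval. So $V=0$ at the initial state if some subset has vector sum $m$.

Suppose that no subset does. For any control, let $\bar\sigma_i$ be a point of $\{0,1\}$ nearest to $\sigma_i$. Some coordinate of $\sum_i\bar\sigma_im_i-m$ has modulus at least $1$. Hence either $|\sum_i\sigma_im_i-m|\ge1/2$, or $|\sigma_i-\bar\sigma_i|\ge1/(2nY)$ for some $i$. Since $\sigma_i^2(1-\sigma_i)^2\ge|\sigma_i-\bar\sigma_i|^2/4$, both cases give
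$$J\le-\frac{A^5}{16n^2Y^2}.$$

Accuracy $\varepsilon=A^5/(40n^2Y^2)$ therefore decides the test, and $O(\log n)$ repetitions make its error probability small enough for all $n^k$ tests. An algorithm of cost $O(\varepsilon^{-\beta})$ would solve Subset Sum in time $T^{2\beta/k+o(1)}n^{O(1)}$. For $\beta<k/2$, this contradicts SETH. □
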